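\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}

\begin{center}
{\large\bf On the Price of Robustness in Nonconvex Optimization:\\[2pt]
Exact Approximation Thresholds for Symmetric Uncertainty Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}.\quad We determine how accurately the price of robustness can be computed by solving problems of nominal type. For every scalable family of uncertainty sets that is symmetric within a fixed number of parameter blocks, the best possible factor is an explicit constant $\kappa$. A single algorithm comes arbitrarily close to $\kappa$ with polynomially many solves, on any compact feasible set. Every factor below $\kappa$ requires exponentially many solves, and attaining it is NP-hard even for nominal problems solvable in polynomial time. We show that $\kappa=1$ exactly when the uncertainty sets are described by separable budget constraints, possibly infinitely many. For general symmetric norms on $\R^n$, the best possible factor is of order $\log n/\log\log n$.

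\medskip
\noindent{\bf Keywords}: price of robustness, nonconvex optimization, budgeted uncertainty, approximation threshold.

\smallskip
\noindent{\bf }\quad 

\section{Introduction}

A planner who has a working solver for a nonconvex model, but distrusts some of its cost parameters, has two options. One is to solve a robust counterpart, which may lack the structure on which the solver depends. The other is to use the existing solver to find out what robustness would cost. Royset \cite{Royset} takes the second route. He bounds the local Lipschitz modulus of the robust minimum value and evaluates the bound at one nominal minimizer. This predicts the \emph{price of robustness}, by which we mean the robust minimum value minus the nominal one. The prediction is local and comes with no guarantee of accuracy at a given radius. The errors reported in \cite{Royset} range from 0.1\% to 313\%. This leads to the following question:
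\begin{quote}
How accurately can the price of robustness be determined by solving nominal problems, and which property of the uncertainty set decides the accuracy?
\end{quote}

We answer the question for objectives that are affine in the parameters and for scalable families of uncertainty sets that are symmetric within each of a fixed number of blocks. Every parameter may have its own deviation. The setting thus includes boxes, budgeted sets, axis-parallel ellipsoids, a fixed number of nonnegative cost scenarios, and their intersections, sums, and convex hulls.

The answer is a number $\kappa$ that compares several adversaries holding separate budgets with one adversary holding the pooled budget. One algorithm approaches the factor $\kappa$ for every such family, and no efficient algorithm does better unless $\mathrm P=\mathrm{NP}$. When the uncertain costs are attached to binary variables, the algorithm only reruns the nominal solver with other parameter values. In general, it adds piecewise affine penalties to the objective, which keeps it within the class of nominal problems in \cite{Royset}.

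Earlier reductions to nominal problems treat one type of set at a time. Bertsimas and Sim \cite{BS} solve binary problems under their budgeted set exactly with linearly many nominal solves. Poss \cite{Poss} allows a fixed number of knapsack constraints, and Nikolova \cite{Nikolova} gives an approximation scheme for axis-parallel ellipsoids. For $s$ scenarios, averaging them gives the factor $s$ \cite{ABV}. In the negative direction, Buchheim \cite{Buchheim} proves exponential lower bounds on the number of solves for general discrete, polyhedral, and ellipsoidal sets. See \cite{BK} for a survey and \cite{PKGH} for a recent classification of exact decision problems by complexity class. For minimizing an arbitrary symmetric norm over an arbitrary tractable binary set, the best guarantee we know of is $O(\log n)$ \cite[Theorem 4.5]{CLRZ}. We are not aware of an earlier result that identifies the uncertainty sets admitting a reduction, or that gives the best factor for the remaining ones.

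The proofs borrow several ideas. The algorithm builds an approximate convex Pareto set in the sense of \cite{DY}. We need logarithmically many criteria, and we keep the set small by counting monotone sequences, as Chakrabarty and Swamy \cite{CS} do for threshold vectors. The lower bound is in the spirit of Vondr\'ak's symmetry gap \cite{Vondrak}. Turning an oracle bound into NP-hardness by list decoding is an idea of Dobzinski and Vondr\'ak \cite{DV}, who apply it to value queries. Here it must be made to work for exact linear optimization with arbitrary costs.

Section 2 states the main results. Section 3 computes thresholds and treats minimum cuts. The proofs are in Section 4.

\section{Threshold Analysis}

Fix the number $s$ of parameter blocks. An \emph{array} is a real matrix with $s$ rows, and we identify arrays that differ by trailing zero columns. A norm on arrays is \emph{symmetric} if it is unchanged by sign changes of entries and by permutations within any one row. We write $y\oplus z$ for $y$ and $z$ placed side by side, and $y^{\oplus l}$ for $l$ copies of $y$ placed side by side. Absolute values, inner products, and $\ell_p$ norms are taken entrywise, and $t^+=\max\{t,0\}$.

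A \emph{shape} is a sequence $B(1),B(2),\dots$ of unit balls of symmetric norms on arrays such that, for all positive integers $\Gamma$ and $l$,
\begin{equation}\label{shape}
\xi\in B(\Gamma)\iff \xi^{\oplus l}\in B(l\Gamma).
\end{equation}
We call $\Gamma$ the \emph{level}. The condition says that repeating a perturbation $l$ times takes $l$ times the level. Examples are $\{\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\}$ and $\{\|\xi\|_2^2\le\Gamma\}$. In terms of the support functions $h_\Gamma(y)=\max_{\xi\in B(\Gamma)}\langle\xi,y\rangle$, which are symmetric norms, \eqref{shape} is equivalent to
\begin{equation}\label{rep}
h_{l\Gamma}(y^{\oplus l})=l\,h_\Gamma(y)\quad\text{for all } y,\Gamma,l;
\end{equation}
see Section 4.

Let $X$ be a nonempty compact set, and let $f_0:X\to\R$ and $a:X\to\R^{s\times n}$ be continuous. No convexity is assumed. The cost of $x$ under the parameters $u\in\R^{s\times n}$ is $f_0(x)+\langle u-\bar u,a(x)\rangle$, where $\bar u$ is the nominal value. For a level $\Gamma$ and a radius $\delta\geq 0$, the robust minimum value is
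\[
q(\delta)=\min_{x\in X}\ \max_{u\in\bar u+\delta B(\Gamma)} f_0(x)+\langle u-\bar u,a(x)\rangle=\min_{x\in X}\ f_0(x)+\delta h_\Gamma(a(x)).
\]
The price of robustness at radius $\delta>0$ is $\pi=q(\delta)-q(0)$. A number $\tilde\pi$ \emph{estimates $\pi$ within the factor} $\alpha$ if $\pi\le\tilde\pi\le\alpha\pi$.

A \emph{solve} returns a minimizer of a problem
\begin{equation}\label{elastic}
\minimize_{x\in X}\ f_0(x)+\sum_{k=1}^s\sum_{i=1}^n\varphi_k\big(|a_{ki}(x)|\big),
\end{equation}
where each $\varphi_k$ is convex, nondecreasing, and piecewise affine, with $\varphi_k(0)=0$. The objective has the sum-of-maxima form of the nominal problems in \cite{Royset}. If each $a_{ki}$ takes only the values $0$ and $d_{ki}$, then \eqref{elastic} is the original model at another value of $u$.

The lower bounds already hold for \emph{binary instances}, in which $X\subset\{0,1\}^{s\times n}$, $f_0$ is linear, and $a_{ki}(x)=d_{ki}x_{ki}$. A family of binary sets, each given by a finite description, is \emph{tractable} if every rational linear function can be minimized over its members in polynomial time.

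The following algorithm applies to any symmetric norm $h$ on $\R^{s\times n}$, with $\pi=\min_X(f_0+h\circ a)-q(0)$. For a shape, we take $h=\delta h_\Gamma$.

\medskip
\noindent{\bf Algorithm.} Given $\eps\in(0,1]$, put $\gamma=1+\eps$ and $N=sn$. Let $\omega_k$ be the value of $h$ at a coordinate vector in row $k$.
\begin{enumerate}
\item Compute $q(0)$. Solve \eqref{elastic} with $\varphi_k(t)=\omega_kt$, and write its minimum value as $q(0)+\sigma$. If $\sigma=0$, return its minimizer and $\tilde\pi=0$.
\item Put $\eta=\eps\sigma/N^2$ and $\beta=\eps^2/(4N^4)$. Let $\Theta=\{0,\eta,\eta\gamma,\eta\gamma^2,\dots\}$ end with its first element that is at least $\sigma$. Let $\Lambda=\{\beta,\beta\gamma,\beta\gamma^2,\dots\}$ end with its first element that is at least $1$.
\item Minimize $\tau f_0(x)+\sum_{k,i}\phi_k(\omega_k|a_{ki}(x)|)$ over $X$ for every $\tau\in\Lambda$ and all convex piecewise affine functions $\phi_1,\dots,\phi_s$ on $[0,\infty)$ that vanish at $0$, have breakpoints in $\Theta$, and have slopes in $\Lambda$.
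\item Let $P$ be the set of minimizers obtained. Return $\tilde\pi=\min_{x\in P}\{f_0(x)+h(a(x))\}-q(0)$ and a decision attaining it.
\end{enumerate}

The solves depend on the uncertainty set only through the $s$ scale factors $\omega_k$. Their number is polynomial in $n$ for fixed $s$ and $\eps$. Indeed, each $\phi_k$ is given by a nondecreasing sequence of $|\Theta|$ slopes from $\Lambda$, and there are at most $2^{|\Theta|+|\Lambda|}$ such sequences. Both sets have $O(\eps^{-1}\log(2N/\eps))$ elements, so the algorithm makes $(2N/\eps)^{O(s/\eps)}$ solves.

The \emph{threshold} of a shape is the smallest $\kappa\in[1,\infty)$ such that
\begin{equation}\label{kappa}
J\min_{j=1,\dots,J}\big\{r_j+h_\Gamma(y^j)\big\}\ \le\ \kappa\Big(\sum_{j=1}^Jr_j+h_{J\Gamma}(y^1\oplus\dots\oplus y^J)\Big)
\end{equation}
for all positive integers $J,\Gamma$, arrays $y^j$, and numbers $r_j\ge0$. If there is no such constant, then $\kappa=\infty$. The definition involves only the uncertainty sets.

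\begin{theorem}[threshold]\label{main}
There is a tractable family $\mathcal X$ such that the following hold for every shape and its threshold $\kappa$.
\begin{itemize}
\item[(a)] If $\kappa<\infty$, then the algorithm estimates $\pi$ within the factor $(1+20\eps)\kappa$ for all $X$, $f_0$, $a$, $\Gamma$, and $\delta$.
\item[(b)] Let $1\le\alpha<\kappa$. Suppose that a randomized method accesses $X$ only by minimizing linear functions over it, and estimates $\pi$ within $\alpha$ with probability at least $2/3$ on every binary instance. Then, for infinitely many $n$, it makes $2^{\Omega(n)}$ such calls in the worst case.
\item[(c)] Let $1\le\alpha<\kappa$. It is NP-hard to estimate $\pi$ within $\alpha$ on binary instances with $X\in\mathcal X$.
\end{itemize}
\end{theorem}

The instances in (b) and (c) have nonnegative costs and $q(0)=0$. Hence, $\kappa$ is also the threshold for approximating the robust minimum value of problems with $q(0)\ge0$.

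We next describe $\kappa$ geometrically. A \emph{budget constraint} is given by convex nondecreasing functions $\psi_1,\dots,\psi_s:[0,\infty)\to[0,\infty)$ that vanish at $0$. At level $\Gamma$, it requires that
\[
\sum_{k,i}\psi_k\big(|\xi_{ki}|\big)\le\Gamma.
\]
It is \emph{valid} for a shape if, for every $\Gamma$, it holds at level $\Gamma$ throughout $B(\Gamma)$. Let $\hat B(\Gamma)$ be the set of arrays that satisfy all valid budget constraints at level $\Gamma$. Let $\lambda$ be the smallest number with $\hat B(\Gamma)\subset\lambda B(\Gamma)$ for all $\Gamma$, and put $\lambda=\infty$ if there is none. The shape is \emph{budgeted} if $\lambda=1$, that is, if it is defined by some collection of budget constraints.

\begin{theorem}[structure]\label{structure}
For every shape, $\kappa\le\lambda\le2\kappa$. Moreover, $\kappa=1$ if and only if the shape is budgeted.
\end{theorem}

Together, the two theorems give an extension and a converse of the Bertsimas--Sim reduction at the level of approximation.

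\begin{corollary}[classification]
Suppose that $\mathrm P\ne\mathrm{NP}$, and consider a shape whose support functions can be evaluated in polynomial time. The price of robustness has a polynomial-time approximation scheme on every tractable family if and only if the shape is budgeted. It has a polynomial-time constant-factor approximation on every tractable family if and only if $\lambda<\infty$.
\end{corollary}

Even when $\kappa=\infty$, the loss grows slowly with the dimension. The next result does not require a shape.

\begin{theorem}[arbitrary symmetric norms]\label{worst}
Let $s=1$. For every symmetric norm $h$ on $\R^n$, the algorithm with $\eps=1$ estimates $\pi$ within $O(\log n/\log\log n)$, with an absolute constant. Conversely, there is $c>0$ such that estimating $\pi$ within $c\log n/\log\log n$ is NP-hard on binary instances with $X\in\mathcal X$, $f_0=0$, and a symmetric norm that can be evaluated in polynomial time.
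\end{theorem}

The case $f_0=0$ is the minimum-norm problem of \cite{CS,CLRZ}. The theorem improves the logarithmic guarantee of \cite{CLRZ} for tractable families and shows that the new order is optimal.

All these thresholds refer to the worst tractable nominal problem, and a particular problem may allow a better factor. The number of solves also grows quickly with $s/\eps$. The specialized methods of \cite{BS,Nikolova,Poss} remain preferable where they apply.

\section{Applications}

Table \ref{tab} lists the thresholds computed below. For a vector $y$, let $\Top_t(y)$ be the sum of the $t$ largest entries of $|y|$, interpolated linearly for real $t\ge0$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c}
uncertainty set $B(\Gamma)$ & $\kappa$\\ \hline\hline
intersections, products, and sums of boxes and $\ell_p$ balls & $1$\\
convex hull of a box and an $\ell_1$ ball & $4/3$\\
$s$ common factors in an $\ell_p$ ball & $s^{1/p}$\\
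convex hull of the equal-magnitude vectors in a Euclidean ball & $\infty$
\end{tabular}
\caption{Thresholds of some shapes.}\label{tab}
\end{table}

\subsection{Simultaneous Restrictions}

The ball $\|\xi\|_p^p\le\Gamma$ is given by one budget constraint. The box $\|\xi\|_\infty\le1$ is given by the constraints with $\psi_k(t)=m(t-1)^+$, $m=1,2,\dots$. Intersections of such sets are therefore budgeted. So are their products over the blocks, which include the uncertainty sets of \cite{Royset} with $\ell_p$ norms on a fixed number of blocks.

The proof of Theorem \ref{structure} shows that a shape is budgeted exactly when $\sum_jh_\Gamma(y^j)\le h_{J\Gamma}(y^1\oplus\dots\oplus y^J)$ always holds. Minkowski sums of budgeted shapes are thus budgeted too. In all these cases, the number of solves does not depend on the number of constraints that define the set.

\subsection{Alternative Disruptions}

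Suppose that either every parameter moves a little or one parameter moves a lot. With $s=1$, this gives the convex hull of $\{\|\xi\|_\infty\le1\}$ and $\{\|\xi\|_1\le\Gamma\}$, so $h_\Gamma(y)=\max\{\|y\|_1,\Gamma\|y\|_\infty\}$. The intersection of these two sets is the Bertsimas--Sim set and has $\kappa=1$. Their convex hull has $\kappa=4/3$.

For the lower bound, take $J=2$, let $y^1$ be a single one with $r_1=\Gamma$, and let $y^2$ consist of $2\Gamma$ ones with $r_2=0$. Then \eqref{kappa} reads $4\Gamma\le\kappa(3\Gamma+1)$, and we let $\Gamma\to\infty$.

For the upper bound, let $T$ be the minimum in \eqref{kappa}, $A=\Gamma\max_j\|y^j\|_\infty$, and $b_j=\|y^j\|_1$. With bars denoting averages, the parenthesis in \eqref{kappa} equals $J(\bar r+c)$, where $c=\max\{A,\bar b\}$. We may assume that $c<T$. Then $r_j\ge(T-\max\{A,b_j\})^+\ge(T-A)(T-b_j)/T$. Consequently, $\bar r+c\ge(T-c)^2/T+c\ge3T/4$.

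Next, let each row $\xi_k$ be bounded by a common factor, with the vector of factors in the unit $\ell_p$ ball. Then $h_\Gamma(y)=\|(\|y_1\|_1,\dots,\|y_s\|_1)\|_{p^*}$, where $1/p+1/p^*=1$. Since $h_\Gamma(y)\le\|y\|_1\le s^{1/p}h_\Gamma(y)$, we have $\kappa\le s^{1/p}$. Taking $J=s$, $r_j=0$, and $y^j$ a coordinate vector in row $j$ gives equality. The case $p=1$ models $s$ scenarios, and $\kappa$ then agrees with the factor obtained by averaging them.

Finally, let $s=1$ and allow any $t$ parameters to move by $\sqrt{\Gamma/t}$ each, for any positive integer $t$. These perturbations lie in the Euclidean ball, and $h_\Gamma(y)=\max_t\sqrt{\Gamma/t}\,\Top_t(y)$. The expression is convex in $\sqrt t$ between consecutive integers, so the maximum may be taken over real $t>0$. This gives \eqref{rep}. Let $y^j$ have $4^j$ entries equal to $2^{-j}$. Then $h_1(y^j)=1$, while for $4^j\le t<4^{j+1}$,
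\[
\Top_t(y^1\oplus\dots\oplus y^J)\le2^{j+1}+t2^{-j-1}\le3\sqrt t.
\]
Thus, $\kappa\ge\sqrt J/3$ for every $J$, and $\kappa=\infty$.

\subsection{Minimum Cuts}

The family $\mathcal X$ is built for the purpose of the proof. Under the Small-Set Expansion Hypothesis \cite{RST}, a classical problem attains every threshold as well.

\begin{proposition}[minimum cuts]\label{cut}
Under the Small-Set Expansion Hypothesis, Theorem \ref{main}(c) also holds when $X$ is the set of incidence vectors of source--sink cuts in an undirected multigraph.
\end{proposition}

Thus, for cutting a network under uncertain edge costs, knowledge of the network yields no better worst-case factor than repeated calls to a minimum-cut routine.

\section{Proofs}

We begin with some elementary facts. A symmetric norm is nondecreasing in the absolute value of each entry.

To see that \eqref{shape} implies \eqref{rep}, note that repeating a maximizer for $h_\Gamma(y)$ gives
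\begin{equation}\label{partial}
h_{l\Gamma}(y^{\oplus l'})\ge l'h_\Gamma(y)\quad\text{for } l'\le l.
\end{equation}
If $\xi^1\oplus\dots\oplus\xi^l\in B(l\Gamma)$, then averaging over cyclic shifts shows that $\bar\xi^{\oplus l}\in B(l\Gamma)$ for the mean $\bar\xi$. Hence, $\bar\xi\in B(\Gamma)$, which gives the reverse inequality for $l'=l$. Conversely, the same averaging shows that $\xi^{\oplus l}\in B(l\Gamma)$ if and only if $l\langle\xi,y\rangle\le h_{l\Gamma}(y^{\oplus l})$ for all $y$. Thus, \eqref{rep} implies \eqref{shape}.

The sets grow with the level. If $\xi\in B(\Gamma)$ and $\Gamma\le\Gamma'$, then $B(\Gamma\Gamma')$ contains $\xi^{\oplus\Gamma'}$ and hence $\xi^{\oplus\Gamma}$, so $\xi\in B(\Gamma')$.

For a nonnegative array $y$, put $S_k(y,\theta)=\sum_i(y_{ki}-\theta)^+$. By the theory of weak majorization \cite{MOA}, the following are equivalent for nonnegative rows $y_k$ and $w_k$:
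\begin{itemize}
\item $S_k(y,\theta)\le S_k(w,\theta)$ for all $\theta\ge0$;
\item $\Top_t(y_k)\le\Top_t(w_k)$ for all positive integers $t$;
\item $y_k$ is bounded entrywise by a convex combination of permutations of $w_k$.
\end{itemize}
If these hold in every row, then $h(y)\le h(w)$ for every symmetric norm $h$, as one sees by replacing one row at a time.

\subsection{Upper Bound}

Write $r(x)=f_0(x)-q(0)\ge0$, so that $\pi=\min_X(r+h\circ a)$. The next lemma shows that a mixture of the decisions in $P$ is nearly as good as a robust minimizer. Clearly, $\pi\le\sigma$, so the algorithm is exact when $\sigma=0$.

\begin{lemma}\label{mixture}
Let $h$ be a symmetric norm and suppose that $\sigma>0$. There are $x^1,\dots,x^J\in P$, possibly with repetitions, and $w\in\R^{s\times n}$ with positive entries such that
\begin{gather}
\frac1J\sum_jS_k\big(|a(x^j)|,\theta\big)\le S_k(w,\theta)\quad\text{for all $k$ and all }\theta\ge0,\label{dom}\\
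\frac1J\sum_jr(x^j)+h(w)\le(1+20\eps)\pi.\label{val}
\end{gather}
\end{lemma}

\begin{proof}
Rescaling the rows does not affect the statement, so we assume that $\omega_k=1$ for all $k$. Then $\|y\|_\infty\le h(y)\le\|y\|_1\le Nh(y)$, and therefore $\pi\le\sigma\le N\pi$. Put $y(x)=|a(x)|$. Let $x^*$ be a robust minimizer, and put $r^*=r(x^*)$ and $y^*=y(x^*)$. We have $\|y^*\|_\infty\le\sigma$ and $r^*+\|y^*\|_1\le N\sigma$. Set $\zeta=2\beta N\sigma=\eps\eta/(2N)$.

Let $c(x)$ be the vector with components $r(x)$ and $S_k(y(x),\theta)$, for $k=1,\dots,s$ and $\theta\in\Theta$. For a probability vector $\mu$ on these components,
\[
\langle\mu,c(x)\rangle=\mu_0r(x)+\sum_{k,i}\phi_k(y_{ki}(x)),\qquad\text{where }\phi_k(t)=\sum_{\theta\in\Theta}\mu_{k\theta}(t-\theta)^+.
\]
The number $\mu_0$ and the slopes of each $\phi_k$ lie in $[0,1]$. Round them up to $\Lambda$. This preserves convexity and replaces a number $t$ by one in $[t,\gamma t+\beta]$. The rounded problem is solved in Step 3. Comparing its minimizer $x\in P$ with $x^*$ gives
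\[
\langle\mu,c(x)\rangle\le\gamma\langle\mu,c(x^*)\rangle+\beta(r^*+\|y^*\|_1)\le\gamma\langle\mu,c(x^*)\rangle+\zeta/2.
\]
Since $\mu$ is arbitrary, the minimax theorem yields a distribution on $P$ with $\E c(x)\le\gamma c(x^*)+\zeta/2$ in every component. After replacing $\zeta/2$ by $\zeta$, we may take the probabilities to be rational.

Round the entries of $y^*$ up to $\Theta$ and call the result $z$. Then $y^*\le z\le\gamma y^*+\eta$ entrywise, and
\begin{equation}\label{grid}
\E S_k(y(x),\theta)\le\gamma S_k(z,\theta)+\zeta
\end{equation}
for $\theta\in\Theta$. The left side is convex and nonincreasing in $\theta$. The right side is affine between consecutive points of $\Theta$ and constant after the last one. Hence, \eqref{grid} holds for all $\theta\ge0$.

It remains to remove the additive error. Put $m_k=\max_iz_{ki}$, and call $x$ good if $\max_iy_{ki}(x)\le m_k+\eta$ for every $k$. By \eqref{grid} at $\theta=m_k$, the probability that $x$ is not good is at most $s\zeta/\eta\le\eps/2$. Let $\E'$ be the expectation conditional on $x$ being good. Since $(1-\eps/2)^{-1}\le\gamma$ and $\gamma\zeta\le\eta$,
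\[
\E'r(x)\le\gamma^2r^*+\eta,\qquad \E'S_k(y(x),\theta)\le\gamma^2S_k(z,\theta)+\eta.
\]
Let $z'=z+2\eta$, entrywise, and $w=\gamma^2z'$. For $\theta\le m_k+\eta$, the largest entry alone shows that $S_k(z',\theta)\ge S_k(z,\theta)+\eta$. For larger $\theta$, we have $\E'S_k(y(x),\theta)=0$. In both cases,
\[
\E'S_k(y(x),\theta)\le\gamma^2S_k(z',\theta)\le S_k(w,\theta).
\]
Moreover, $N\eta\le\eps\pi$ and $\gamma\le2$, so
\[
\E'r(x)+h(w)\le\gamma^3\pi+\eta+3\gamma^2N\eta\le(1+7\eps)\pi+13\eps\pi.
\]
The conditional distribution is rational and is thus uniform on a list $x^1,\dots,x^J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By construction, $\tilde\pi\ge\pi$. Suppose that $\sigma>0$, apply the lemma with $h=\delta h_\Gamma$, and put $y^j=\delta|a(x^j)|$. By \eqref{dom}, each row of $y^1\oplus\dots\oplus y^J$ is weakly majorized by the same row of $(\delta w)^{\oplus J}$. With \eqref{rep}, this gives $h_{J\Gamma}(y^1\oplus\dots\oplus y^J)\le Jh(w)$. Now \eqref{kappa} and \eqref{val} yield
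\[
\tilde\pi\le\min_j\big\{r(x^j)+h_\Gamma(y^j)\big\}\le\kappa\Big(\frac1J\sum_jr(x^j)+h(w)\Big)\le(1+20\eps)\kappa\pi.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

Fix $1\le\alpha<\kappa$. We claim that there are a power of two $J\ge2$, a level $\Gamma$, rational arrays $y^1,\dots,y^J\in\R_+^{s\times n_0}$, and rational numbers $r_j\ge0$ and $T>\alpha t>0$ such that
\begin{equation}\label{witness}
\min_jr_j=0,\qquad r_j+h_\Gamma(y^j)\ge T\ \text{ for all }j,\qquad\sum_jr_j+h_{J\Gamma}(y^1\oplus\dots\oplus y^J)\le Jt.
\end{equation}
Start with $J_0$ pairs $(r_j,y^j)$ that violate \eqref{kappa} with $\alpha$ in place of $\kappa$. For a large power of two $J$, repeat the list $l=\lceil J/J_0\rceil$ times and keep $J$ of the pairs. The left side of \eqref{kappa} is multiplied by at least $J/J_0$. By \eqref{rep} and monotonicity, the right side is multiplied by at most $l$. The violation therefore persists for large $J$. It also persists when we take absolute values, pass to nearby rational data, and subtract $\min_jr_j$ from every $r_j$; the last step uses $\alpha\ge1$. The right side stays positive, since otherwise both sides would vanish. This proves the claim.

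Choose $\rho\in\{1/2,1/4,\dots\}$ with $(1-\rho)T>\alpha t$, and let $M$ be a multiple of $J/\rho$. A \emph{labeling} is a vector $\ell\in\{1,\dots,J\}^M$. We represent it by a binary array made of $MJ$ segments of size $s\times n_0$, so $n=MJn_0$. Segment $(p,j)$ consists of ones if $\ell_p=j$ and of zeros otherwise. Give this segment the deviations $y^j$ and nonnegative nominal costs with sum $r_j$. At radius $1$ and level $M\Gamma$, the robust cost of $\ell$ is
\[
\sum_pr_{\ell_p}+h_{M\Gamma}(y^{\ell_1}\oplus\dots\oplus y^{\ell_M}).
\]

Let $X_0$ consist of the labelings that differ from a constant labeling in at most $\rho M$ positions. By \eqref{partial} and \eqref{witness}, each has robust cost at least $(1-\rho)MT$. Call a labeling \emph{balanced} if it uses each label $M/J$ times. By \eqref{rep} and \eqref{witness}, its robust cost is at most $Mt$. Every set $X\supset X_0$ of labelings has $q(0)=0$, and therefore
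\begin{equation}\label{gap}
\pi\ge(1-\rho)MT\ \text{ if }X=X_0,\qquad\pi\le Mt\ \text{ if $X$ contains a balanced labeling.}
\end{equation}
An estimate within $\alpha$ distinguishes the two cases.

A linear function of the binary array has the form $\sum_pc_{p\ell_p}$. It is easily minimized over $X_0$: for each constant labeling, change the $\rho M$ positions with the largest savings, and then take the best result. The next lemma restricts the labelings that can do better, however unevenly the costs are scaled. Put $\nu=\rho/J$.

\begin{lemma}\label{corr}
From any costs $c_{pj}$, one can compute in polynomial time numbers $g_{pj}\in[-1,1]$ with $\sum_jg_{pj}=0$ for all $p$, such that every labeling $\ell$ that is strictly cheaper than all members of $X_0$ satisfies $\sum_pg_{p\ell_p}\ge\nu M$.
\end{lemma}

\begin{proof}
By subtracting constants, assume that $\min_jc_{pj}=0$ for each $p$. Let $\bar c_p=J^{-1}\sum_jc_{pj}$. Let $D$ be a set of $\rho M$ positions with the largest values of $\bar c_p$, and put $\tau=\min_{p\in D}\bar c_p$. Consider the $J$ labelings that use a zero-cost label at each position in $D$ and a common label elsewhere. They belong to $X_0$, and their average cost is $C=\sum_{p\notin D}\bar c_p$.

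If $\tau=0$, then $C=0$, no labeling is cheaper, and we take $g=0$. Otherwise, put $c'_{pj}=\tau c_{pj}/\bar c_p$ for $p\in D$ and $c'_{pj}=c_{pj}$ for $p\notin D$. Then $0\le c'\le c$. The new averages satisfy $\bar c'_p\le\tau$ and $\sum_p\bar c'_p=C+\tau\rho M$. In particular, $c'_{pj}\le J\tau$. The numbers $g_{pj}=(\bar c'_p-c'_{pj})/(J\tau)$ thus lie in $[-1,1]$ and sum to zero over $j$. A labeling of cost below $C$ has $\sum_pc'_{p\ell_p}<C$, and hence $\sum_pg_{p\ell_p}>\rho M/J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Compare $X_0$ with $X_0\cup\{\ell\}$, where $\ell$ is a uniformly random balanced labeling. On the second set, let the solver give the same answer as on $X_0$ unless $\ell$ is strictly cheaper.

Independent uniform labels are balanced with probability at least $(M+1)^{-J}$, because the balanced vector of counts is the most likely one. Lemma \ref{corr} and Hoeffding's inequality therefore show that a fixed query has different answers on the two sets with probability at most $(M+1)^Je^{-\nu^2M/2}$.

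Run the method on both sets with the same random seed. By \eqref{gap}, the outputs must differ with probability at least $1/3$. They can differ only if some query in the run on $X_0$ has different answers. The method thus needs at least $\frac13(M+1)^{-J}e^{\nu^2M/2}=2^{\Omega(n)}$ queries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
We use the following consequence of the list-decoding theorem in \cite{GS}. Given $m$ distinct points in $F^2$, where $F$ is a finite field, and an integer $v\ge1$, one can list all polynomials of degree at most $v$ whose graphs contain more than $\sqrt{2vm}$ of the points, in time polynomial in $m$, $v$, and $|F|$. The code below is a version of the standard concatenation of Reed--Solomon and Hadamard codes; cf.\ \cite{STV}.

Let $\Phi$ be a Boolean formula with $v$ variables. Let $F$ be the smallest field of characteristic two with $|F|>32vJ/\nu^4$. Identify the labels with the group $G=\mathbb F_2^{\log_2J}$, and fix a surjective $\mathbb F_2$-linear map $\Pi:F\to G$. The positions are the triples $(e,w,w_0)\in F\times F\times G$, so $M=J|F|^2$.

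An assignment $b\in\{0,1\}^v$ determines the polynomial $Q_b(e)=\sum_ib_ie^{i-1}$ and the labeling
\[
\ell^b_{(e,w,w_0)}=\Pi\big(wQ_b(e)\big)+w_0.
\]
This labeling is balanced because $w_0$ ranges over $G$. Define
\[
X_\Phi=X_0\cup\{\ell^b: b\text{ satisfies }\Phi\}.
\]
By \eqref{gap}, estimating $\pi$ on $X_\Phi$ within $\alpha$ decides whether $\Phi$ is satisfiable. Let $\mathcal X$ consist of all the sets $X_\Phi$, each described by $\Phi$ and by $J$, $1/\rho$, $s$, and $n_0$ in unary. This family does not depend on the shape, and the reduction takes polynomial time. It remains to prove that $\mathcal X$ is tractable.

Given costs, compute $g$ from Lemma \ref{corr}. For $e,z\in F$, let $A(e,z)$ be the average of $g_{(e,w,w_0),\,\Pi(wz)+w_0}$ over $w$ and $w_0$. On $F\times G\times G$ with the uniform probability measure, consider
\[
g_e(w,w_0,j)=g_{(e,w,w_0),j},\qquad\chi_z(w,w_0,j)=J\,\mathbf 1\{j=\Pi(wz)+w_0\}-1.
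\]
For $z\ne z'$, the equality $\Pi(wz)=\Pi(wz')$ holds for a fraction $1/J$ of all $w$. Hence, the functions $\chi_z$ are orthogonal, and each has squared norm $J-1$. Since $g$ sums to zero over $j$, we have $A(e,z)=\langle g_e,\chi_z\rangle$. Bessel's inequality gives $\sum_zA(e,z)^2\le J$. The set $Z=\{(e,z):A(e,z)\ge\nu/2\}$ therefore has at most $4J|F|/\nu^2$ points.

Suppose that $\ell^b$ is strictly cheaper than all members of $X_0$. By Lemma \ref{corr}, the average of $A(e,Q_b(e))$ over $e$ is at least $\nu$. Since $A\le1$, the graph of $Q_b$ contains at least $\nu|F|/2$ points of $Z$. By the choice of $F$, this exceeds $\sqrt{2v|Z|}$. List decoding thus produces, in polynomial time, a list containing every such $Q_b$. Keep the listed polynomials that encode satisfying assignments, and compare their labelings with a minimizer over $X_0$. The cheapest is a minimizer over $X_\Phi$.
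\end{proof}

\subsection{Structure}

\begin{proof}[Proof of Theorem \ref{structure}]
For $c\in[1,\infty)$, we first show that $\lambda\le c$ if and only if
\begin{equation}\label{super}
\sum_{j=1}^Jh_\Gamma(y^j)\le c\,h_{J\Gamma}(y^1\oplus\dots\oplus y^J)\quad\text{for all }J,\Gamma,y^1,\dots,y^J.
\end{equation}
If $\xi^1,\dots,\xi^J\in B(\Gamma)$, then their concatenation satisfies each valid budget constraint at level $J\Gamma$. When $\lambda\le c$, it thus lies in $cB(J\Gamma)$, which gives \eqref{super}.

Conversely, assume \eqref{super}, and let $\xi^0\in\R^{s\times n}$ lie outside $cB(\Gamma_0)$. We construct a valid budget constraint that $\xi^0$ violates at level $\Gamma_0$. Choose $y\in\R_+^{s\times n}$ with $\langle|\xi^0|,y\rangle>c\,h_{\Gamma_0}(y)$. For $m\in\mathbb Z_+^{s\times n}$, let $y[m]$ be an array whose $k$th row consists of $m_{ki}$ copies of $y_{ki}$ for each $i$, followed by zeros. By \eqref{rep}, the formula
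\[
H(m/\Gamma)=h_\Gamma(y[m])/\Gamma
\]
defines a function $H\ge0$ on $\mathbb Q_+^{s\times n}$. Passing to common denominators in \eqref{super} gives $\sum_j\mu_jH(p^j)\le cH(\sum_j\mu_jp^j)$ for all rational convex weights $\mu_j$.

Let $p^0$ have all entries equal to $1/\Gamma_0$, and let $K$ be the convex hull of $\{(p,t):p\in\mathbb Q_+^{s\times n},\ t\le H(p)\}$. For finitely many rational points, the convex weights representing $p^0$ form a polytope with rational vertices. It follows that $(p^0,t)\in K$ implies $t\le cH(p^0)$. Thus, $(p^0,cH(p^0))$ is not in the interior of $K$ and can be separated from $K$ by a hyperplane. The hyperplane is not vertical, since $p^0$ is interior to the orthant. We obtain $b_0$ and $b$ with
\[
H(p)\le b_0+\langle b,p\rangle\ \text{ for all }p\in\mathbb Q_+^{s\times n},\qquad\Gamma_0b_0+\sum_{k,i}b_{ki}<\langle|\xi^0|,y\rangle.
\]
Since $H\ge0$, we have $b\ge0$ and $b_0\ge0$. A small increase makes $b_0$ positive and preserves both inequalities. Define
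\[
\psi_k(t)=b_0^{-1}\max_i(ty_{ki}-b_{ki})^+.
\]
Given $\xi\in B(\Gamma)$, select a maximizing index for every entry at which $\psi_k$ is positive. Let $m_{ki}$ count how often $i$ is selected in row $k$. Then
\[
b_0\sum_{k,i}\psi_k(|\xi_{ki}|)\le h_\Gamma(y[m])-\langle b,m\rangle\le\Gamma b_0,
\]
so the constraint is valid. On the other hand, $b_0\sum_{k,i}\psi_k(|\xi^0_{ki}|)\ge\langle|\xi^0|,y\rangle-\sum_{k,i}b_{ki}>\Gamma_0b_0$. Hence, $\xi^0\notin\hat B(\Gamma_0)$, and the equivalence is proved.

Since a minimum is at most an average, \eqref{super} implies \eqref{kappa} with constant $c$. Thus, $\kappa\le\lambda$. If $\kappa=1$, then \eqref{kappa} with $r_j=\max_ih_\Gamma(y^i)-h_\Gamma(y^j)$ is \eqref{super} with $c=1$, so $\lambda=1$.

Finally, let $\kappa<\infty$. We prove \eqref{super} with $c=2\kappa$. Put $T=\frac1{2J}\sum_jh_\Gamma(y^j)$, which we may assume positive. Since $\sum_j\lfloor h_\Gamma(y^j)/T\rfloor\ge J$, there are integers $0\le m_j\le h_\Gamma(y^j)/T$ with sum $J$. Let $L=J!$. For each $j$ with $m_j>0$, take $m_j$ copies of $(y^j)^{\oplus L/m_j}$. By \eqref{partial}, $h_{L\Gamma}$ is at least $LT$ at each of these $J$ arrays. Their concatenation is obtained from $(y^1\oplus\dots\oplus y^J)^{\oplus L}$ by deleting and permuting columns. Applying \eqref{kappa} at level $L\Gamma$ with all $r_j=0$, and then \eqref{rep}, gives
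\[
JLT\le\kappa L\,h_{J\Gamma}(y^1\oplus\dots\oplus y^J).
\]
This is the required inequality.
\end{proof}

\subsection{Arbitrary Norms and Minimum Cuts}

\begin{proof}[Proof of Theorem \ref{worst}]
For the upper bound, assume that $n\ge2$ and $\sigma>0$. Take $x^1,\dots,x^J$ and $w$ from Lemma \ref{mixture}. Let $x$ be uniform on this list, $y=|a(x)|$, and $W(t)=\Top_t(w)$. The function $W$ is concave and strictly increasing on $[0,n]$. Let $R$ be the smallest positive multiple of $4$ with $R^{R/4}\ge2n$. Then $R=O(\log n/\log\log n)$.

Define $n=t_0>t_1>\dots>t_I$ by $W(t_i)=2^{-i}W(n)$, stopping when $t_I\le1$. Since $W$ is linear on $[0,1]$, we have $t_I>1/2$. Fix $i$ and put $\theta=RW(t_i)/t_i$. For $t\ge t_i/R$, we have $W(t)\le\theta t$, by monotonicity if $t\le t_i$ and by concavity otherwise. Hence,
\[
S_1(w,\theta)=\max_{0\le t\le n}\{W(t)-\theta t\}\le W(t_i/R).
\]
If $\Top_{t_i}(y)>2RW(t_i)$, then $S_1(y,\theta)\ge\Top_{t_i}(y)-\theta t_i>RW(t_i)$. By \eqref{dom} and Markov's inequality, this event has probability at most
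\[
\frac1R\cdot\frac{W(t_i/R)}{W(t_i)}.
\]

The points $t_i$ lie in the $R/4$ intervals $(R^l/2,R^{l+1}/2]$, $0\le l<R/4$. Within one interval, every $t_i/R$ is below the smallest of its points $t_i$, and $W$ doubles from one point to the next. The ratios $W(t_i/R)/W(t_i)$ therefore sum to at most $2$ in each interval. With probability at least $1/2$, we thus have $\Top_{t_i}(y)\le2RW(t_i)$ for all $i$. In that case, for $t\in[t_{i+1},t_i]$,
\[
\Top_t(y)\le2RW(t_i)=4RW(t_{i+1})\le4RW(t),
\]
and weak majorization gives $h(y)\le4Rh(w)$. Also, $r(x)\le4\E r(x)$ with probability at least $3/4$. Some $x\in P$ has both properties, and \eqref{val} gives $\tilde\pi\le84R\pi$.

For the lower bound, take a formula with $v\ge16$ variables. Let $J$ be the largest power of two with $(2J)^J\le v$, so $J=\Omega(\log v/\log\log v)$. The norms
\[
h_\Gamma(y)=\max_{j=1,\dots,J}2^{-j}\Top_{\Gamma(2J)^j}(y)
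\]
satisfy \eqref{rep}. Let $y^j$ have $(2J)^j$ entries equal to $J^{-j}$, padded to length $n_0=(2J)^J$. Its entries sum to $2^j$, so $h_1(y^j)\ge1$. Separating the entries of $y^1,\dots,y^j$ from the others gives
\[
\Top_{J(2J)^j}(y^1\oplus\dots\oplus y^J)\le\sum_{i\le j}2^i+J(2J)^jJ^{-j-1}\le3\cdot2^j.
\]
Thus, \eqref{witness} holds with $\Gamma=1$, all $r_j=0$, $T=1$, and $t=3/J$. Apply the reduction for Theorem \ref{main}(c) with $\rho=1/2$. It has $f_0=0$ and dimension $n=J^2|F|^2n_0=v^{O(1)}$. The two bounds in \eqref{gap} differ by the factor $J/6=\Omega(\log n/\log\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cut}]
Take the data in \eqref{witness}, and choose $\rho>0$ with $(1-2\rho)T>\alpha t$. We use \cite[Theorem 3.5]{RST}, in the form for regular graphs stated in \cite[Section 2.4]{APW}; see also \cite[Remark 3.4]{RST}. Under the hypothesis, there is $c_\rho>0$ such that, for all sufficiently small $\eps>0$, it is NP-hard to distinguish the following cases for a regular graph $(V,E)$ with $M$ vertices.
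\begin{itemize}
\item[(i)] $V$ can be split into $J$ equal parts with at most $2\eps|E|$ edges between different parts.
\item[(ii)] At least $c_\rho\sqrt\eps|E|$ edges leave every set of between $\rho M$ and $(1-\rho)M$ vertices.
\end{itemize}

We build a layered network, similar to that of \cite{Ishikawa}. For each $v\in V$, form a chain $v_0,v_1,\dots,v_J$, where $v_0$ is the common source and $v_J$ the common sink. Its $j$th link consists of $sn_0$ parallel edges between $v_{j-1}$ and $v_j$, with deviations $y^j$ and nonnegative nominal costs summing to $r_j$. For $vw\in E$ and $0<j<J$, add an edge $v_jw_j$ with deviation zero and nominal cost $MT/(c_\rho\sqrt\eps|E|)$. We take $c_\rho$ and $\sqrt\eps$ rational. Use radius $1$ and level $M\Gamma$. Cutting all chains at a common link $j$ with $r_j=0$ shows that $q(0)=0$.

In case (i), cut the chains of the $j$th part at link $j$. This gives $\pi\le Mt+2J\sqrt\eps MT/c_\rho$.

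In case (ii), consider any cut, and let $V_j$ be the set of $v$ for which $v_j$ is on the source side. If $\rho M\le|V_j|\le(1-\rho)M$ for some $j$, then the nominal cost is at least $MT$. Otherwise, since $V_0=V$ and $V_J=\emptyset$, some $j$ has $|V_{j-1}|>(1-\rho)M$ and $|V_j|<\rho M$. At least $(1-2\rho)M$ chains are then cut at link $j$. By \eqref{partial} and \eqref{witness}, the robust cost is at least $(1-2\rho)MT$. Hence, $\pi\ge(1-2\rho)MT$.

For sufficiently small $\eps$, the bounds in the two cases differ by a factor larger than $\alpha$.
\end{proof}

\end{document}
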